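# Learning Asymmetric Ising Networks from Interventional Steady States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a kinetic Ising model with asymmetric couplings from independent samples of its steady states. We give what is, to our knowledge, the first polynomial-time algorithm with a finite-sample guarantee for this problem. Every network on $n$ spins with bounded width or bounded spectral norm can be learned to any accuracy from $O(\log n)$ random shifts of the external field, with no genericity or high-temperature assumption. For bounded width and fixed accuracy the algorithm uses $O(\log n)$ samples in total, and any non-adaptive learner with that many samples needs $\Omega(\log n)$ shifts. For the asymmetric Sherrington–Kirkpatrick model, two shifts suffice.

## 1 Introduction

Networks of interacting binary units are a standard model for neurons and genes. When the couplings are symmetric, the network settles into a Gibbs distribution in which each spin follows a logistic model given the others. Efficient algorithms for learning Ising models rest on this fact.

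Regulation, however, is directed. With asymmetric couplings the steady state has no closed form in general, and its conditional distributions are no longer logistic. Regression still works on trajectories, but destructive measurements such as single-cell sequencing provide only independent snapshots.

Dettmer, Nguyen and Berg (2016) asked whether the couplings can be learned from such snapshots. They proposed a mean-field method and tested it numerically. We know of no algorithm that provably solves the problem in polynomial time, with or without perturbations of the fields.

Our approach comes from the work of Zweig et al. (2025) on diffusions with low-rank drift. As the noise vanishes, their steady state collapses to a point, and the locations of these points identify the drift only after $\Omega(n)$ shifts. The *rescaled fluctuations* survive the limit and obey a closed equation. That equation misses a skew-symmetric part of the drift, but comparing a few operating points recovers it. We carry this idea over to spin systems, where a strong field plays the role of small noise, and ask:

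> *How many field shifts are needed to learn every asymmetric Ising network efficiently from steady-state samples?*

**Contributions.**

- We learn every network of bounded width or bounded spectral norm from $O(\log n)$ shifts in polynomial time. The number of shifts does not depend on the accuracy, the degree or the temperature.
- We show that a non-adaptive learner with $K$ shifts needs $\Omega(Kn^{1/(3K)})$ samples. For bounded width and fixed accuracy, $\Theta(\log n)$ shifts are therefore necessary and sufficient to attain the optimal sample complexity $\Theta(\log n)$.
- We show that two shifts suffice for randomly perturbed networks, including the asymmetric Sherrington–Kirkpatrick (SK) model at any fixed temperature.

## 2 Setup

### 2.1 Notation

We write $J_i$ for the $i$th row of a matrix $J$ and $\|J\|$ for its spectral norm. The symmetric and skew parts of $J$ are $U=(J+J^T)/2$ and $A=(J-J^T)/2$, and we set $T_{ij}=\tanh(4A_{ij})$. The letter $C$ and the notation $O(\cdot)$ hide absolute constants only. Throughout, $n\ge3$, $\lambda\ge1$ is known, and $\epsilon,\delta\in(0,1/2)$.

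### 2.2 Kinetic Ising Models

A *network* is a pair $(J,h)$ with $h\in\mathbb R^n$, $J\in\mathbb R^{n\times n}$ and $J_{ii}=0$. The local field at $s\in\{\pm1\}^n$ is $\theta_i(s)=h_i+J_i\cdot s$. Each site carries an independent Poisson clock of rate one. When the clock at $i$ rings, $s_i$ is reset to $y\in\{\pm1\}$ with probability $1/(1+e^{-2y\theta_i(s)})$. This chain is irreducible, so it has a unique stationary law, the *steady state*.

### 2.3 Interventional Steady States

A *shift* $c\in\mathbb R^n$ replaces $h$ by $h+c$. Its *size* is $\|c\|_\infty$, and its steady state is $\mu_c$. A *non-adaptive learner* chooses $K$ shifts and a number of samples for each, possibly at random, before seeing any data. It then receives independent samples from these steady states. Its output is *$\epsilon$-accurate* if $\|\hat J_i-J_i\|_2\le\epsilon$ and $|\hat h_i-h_i|\le\epsilon$ for all $i$.

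## 3 Related Work

### 3.1 Learning Ising Models

Symmetric models of bounded width can be learned efficiently from $O(\log n)$ samples (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Gaitonde and Mossel (2024) go beyond bounded width. These results on independent samples use the Gibbs form. Methods that learn from dynamics need observed transitions (Mézard and Sakellariou, 2011; Zeng et al., 2013; Bresler et al., 2018).

### 3.2 Non-Equilibrium Steady States

The closest work is that of Dettmer et al. (2016). They observe that pair correlations do not determine the couplings, and they fit correlations up to third order by an expansion around mean field. We take the use of third moments from them. Dettmer and Berg (2018) propose a likelihood-type objective, and Nguyen et al. (2017) discuss fitting correlations under known perturbations. The evidence for these methods is numerical.

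### 3.3 Interventions and Stationary Diffusions

Logarithmic experiment counts are familiar for hard interventions in structural causal models (Eberhardt et al., 2005; Hyttinen et al., 2013). A shift, in contrast, leaves all incoming edges in place. Rothenhäusler et al. (2015) use shifts in linear cyclic models.

For linear stationary dynamics, identifiability has been derived from covariances (Dettling et al., 2023), higher cumulants (Recke and Hansen, 2026) and interventions (Salehkaleybar, 2026). Zweig et al. (2025) treat low-rank contractive drifts. Our limit is not Gaussian, and we assume nothing about rank.

## 4 Main Results

We consider two classes of networks, bounded in row sums and in spectral norm. One algorithm handles both. All proofs are in the Appendix.

### 4.1 Bounded width

Some intervention is unavoidable, and it has to treat the sites differently.

**Proposition 4.1.** *Consider a directed triangle with $h=0$ and all three couplings equal to $1$. Its two orientations have the same steady state under every shift $(c,c,c)$, including $c=0$.*

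At zero field this is a case of the known Gibbsian behavior of directed rings (Godrèche and Bray, 2009). Our positive result needs only the usual assumption from the symmetric theory.

**Assumption 4.2.** $|h_i|+\sum_j|J_{ij}|\le\lambda$ for every $i$.

This allows cycles, reciprocal edges, unbounded degree and exponentially slow mixing.

**Theorem 4.3.** *Under Assumption 4.2, a non-adaptive learner is $\epsilon$-accurate with probability at least $1-\delta$ using $K$ shifts, $N$ samples per shift and $O(KNn^3)$ arithmetic operations. One may take either*

*(a) $K=O(\log(n/\delta))$ shifts of size $O(\lambda+\log(1/\epsilon))$, with $N=e^{O(\lambda)}\epsilon^{-20}$; or*

*(b) $K=O\big((\lambda+\log(1/\epsilon))\log(n/\delta)\big)$ shifts of size at most $3\lambda+3$, with $N=(e^\lambda/\epsilon)^{O(1)}$.*

In particular, the directed graph is recovered when all nonzero couplings exceed $2\epsilon$ in magnitude. Part (b) shows that the shifts need not grow with the accuracy. The dependence on $n$ is optimal in the following sense.

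**Theorem 4.4.** *Let $3$ divide $n$. Suppose a non-adaptive learner uses $K$ shifts of arbitrary size and $N_{\rm tot}$ samples in total, with at least one per shift. If it is $\epsilon$-accurate with probability at least $1/2$ on every network satisfying Assumption 4.2 with $\lambda=1$, then*
$$N_{\rm tot}\ge Kn^{1/(3K)}/2000 .$$

Thus $N_{\rm tot}=\Omega(\log n)$ always, and $N_{\rm tot}=O(\log n)$ forces $K=\Omega(\log n)$.

### 4.2 Dense case

The SK model has couplings of order $n^{-1/2}$, so its width is of order $\sqrt n$. The next assumption covers it.

**Assumption 4.5.** $\|J\|\le\lambda$ and $\|h\|_\infty\le\lambda$.

**Means alone.** For dense networks, the responses of the mean spins carry too little information.

**Proposition 4.6.** *Fix any $K<n$ shifts. Lebesgue-almost every network has the same $K$ mean vectors as a continuum of other networks.*

**Moments in the strong-field limit.** Take the shift $bx$, where $x\in\{\pm1\}^n$ and $b>0$, and put $z=e^{-2b}$. As $z\to0$ the steady state collapses to $x$. Let $D=\{i:s_i\ne x_i\}$ be the set of *defects*, and let $m_S=\mu_{bx}(S\subseteq D)$. Set
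$$v_i=e^{-2x_i\theta_i(x)},\qquad w_{ij}=e^{4x_ix_jJ_{ij}},$$
and define $G_S=G_S(x)$ by $G_\emptyset=1$ and
$$|S|\,G_S=\sum_{i\in S}G_{S\setminus i}\,v_i\prod_{j\in S\setminus i}w_{ij}.\tag{1}$$
This recursion takes the place of the Lyapunov equation.

**Theorem 4.7.** *For $1\le|S|\le3$ we have $\big|m_S/(z^{|S|}G_S)-1\big|\le\eta$, where*

*(a) $\eta=15\lambda e^{14\lambda}z$ under Assumption 4.2;*

*(b) $\eta=144n^4e^{86H}z$ under Assumption 4.5, provided that $H\ge\max(\lambda,\max_i|\theta_i(x)|)$ and $\eta\le1$.*

The rescaled moments reduce the number of shifts from $n$ to $O(\log n)$.

**Theorem 4.8.** *Under Assumption 4.5, the conclusion of Theorem 4.3 holds with $K=O(\log(n/\delta))$ shifts of size $O(\lambda^2+\log(n/\epsilon))$ and $N=(e^{\lambda^2}n/\epsilon)^{O(1)}$.*

**Theorem 4.9.** *Let $(J^0,h)$ satisfy Assumption 4.5. Obtain $J$ by adding independent $\mathcal N(0,\beta^2/n)$ variables to the off-diagonal entries of $J^0$, where $0<\beta\le\lambda$. A non-adaptive learner with two shifts is $\epsilon$-accurate with probability at least $1-\delta-e^{-n/2}$. Its sample size and running time are polynomial in $n,e^{\lambda^2},1/\beta,1/\epsilon,1/\delta$.*

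The case $J^0=0$ is the asymmetric SK model.

We sketch the algorithm behind Theorems 4.3 and 4.8. The factors $v_i$ depend on the whole network, but they cancel from the following ratios:
$$\Phi_{ij}:=\frac{G_{ij}}{G_iG_j}=e^{4x_ix_jU_{ij}}\cosh(4A_{ij}),\tag{2}$$
$$\Psi_{ijk}:=\frac{3G_{ijk}G_iG_jG_k}{G_{ij}G_{ik}G_{jk}}-3=x_jx_kT_{ij}T_{ik}+x_ix_kT_{ji}T_{jk}+x_ix_jT_{ki}T_{kj}.\tag{3}$$
A list of $O(\log n)$ random vectors $x$ shows every sign pattern on every triple. Comparing patterns in (2) gives $U_{ij}$ and $T_{ij}^2$, and comparing them in (3) gives $T_{ij}T_{ik}$. So we learn the rank-one matrix $T_iT_i^T$, and hence $A_i$ up to sign.

At this point we know the $i$th row and the $i$th column of $J$, but not which is which. Only one bit per site is missing, and the means supply it.

## 5 Discussion

The shifts act on all sites and must be strong enough to dominate the couplings. The exponents are large, and we have not tested the algorithm numerically. The analysis also assumes equal clock rates and no hidden spins.

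Theorem 4.4 concerns non-adaptive designs. It leaves open whether a constant number of shifts suffices for every network when polynomially many samples are allowed. We also give no efficient algorithm for a typical network observed only in its unperturbed steady state. Proposition 4.1 rules that out only in the worst case.

## 6 Conclusion

Asymmetric Ising networks can be learned from snapshots in polynomial time once logarithmically many field shifts are available. For bounded width, the sample complexity has the same logarithmic dependence on $n$ as in the symmetric case, and the number of non-adaptive shifts needed to attain it is $\Theta(\log n)$.

## Appendix: Proofs of Results

### Proof of Proposition 4.1

The dynamics commutes with rotation of the triangle, so its unique steady state is rotation invariant. Two points of $\{\pm1\}^3$ with the same number of plus signs are rotations of each other. The steady state is therefore invariant under all permutations of the sites. Swapping two sites reverses the orientation and leaves the law unchanged. ∎

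### Proof of Theorem 4.4

**Nearly equal shifts.** Run one oriented triangle under two shifts $c,c'$, with common clocks and common uniform variables for the updates. Put $\Delta=\max_i|\tanh c_i-\tanh c_i'|$.

An update produces $+1$ with probability $(1+\tanh(c_i\pm1))/2$, where the sign is the spin of the parent. Flipping the parent changes this probability by at most $\tanh 1$. By the addition formula, it is $(e^2/2)$-Lipschitz in $\tanh c_i$.

Under a stationary law of the coupled chain, the disagreement probabilities therefore satisfy
$$p_i\le\tanh(1)\,p_{\mathrm{parent}(i)}+e^2\Delta/2 .$$
It follows that $d_{TV}(\mu_c,\mu_{c'})\le\sum_ip_i\le50\Delta$. Combining this with Proposition 4.1, if the three numbers $\tanh c_i$ lie in an interval of length $\Delta$, then the steady states of the two orientations are within $100\Delta$ in total variation.

**Types.** Condition on the design, with shifts $c^e$ and sample sizes $N_e$. For each $e$, cut $[-1,1]$ into $400N_e$ equal intervals. The *type* of site $i$ lists the intervals containing $\tanh c_i^1,\dots,\tanh c_i^K$. By the AM–GM inequality, the number of types is
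$$Q=\prod_e400N_e\le(400N_{\rm tot}/K)^K.$$

Consider a triangle whose three sites have the same type. For each $e$, the laws of its $N_e$ samples under the two orientations are within $1/2$ in total variation. Coupling each shift independently makes all its data agree with probability at least $2^{-K}$. So any guess of a uniformly random orientation is wrong with probability at least $2^{-K-1}$.

**The hard instance.** Partition the sites uniformly at random into triangles, and orient them independently and uniformly. Reveal the partition to the learner. An $\epsilon$-accurate output determines every orientation. The triangles evolve independently, so the best probability of finding all orientations is the product of the individual best probabilities.

Some type contains $m\ge n/Q$ sites. Repeat the following $\lfloor n/(6Q)\rfloor$ times: pick an unexposed site of this type and expose its triangle. Before each step at least $m/2+3$ sites of the type are unexposed. So both partners have this type with conditional probability at least $1/(4Q^2)$. The success probability is thus at most
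$$\big(1-2^{-K-3}Q^{-2}\big)^{\lfloor n/(6Q)\rfloor}.$$
For this to reach $1/2$ we need $\lfloor n/(6Q)\rfloor\le2^{K+3}Q^2$. Hence
$$n\le54\cdot2^KQ^3\le(2000N_{\rm tot}/K)^{3K}.\qquad∎$$

### Proof of Proposition 4.6

By Cramer's rule, the map from $(J,h)\in\mathbb R^{n^2}$ to the means in $\mathbb R^{Kn}$ is real analytic. Its Jacobian attains its maximal rank on an open set of full measure. By the constant rank theorem, the fibers in that set have dimension at least $n^2-Kn>0$. ∎

### Proof of Theorem 4.7

An update makes $i$ a defect with probability
$$q_i(D)=\frac{\rho_i(D)}{1+\rho_i(D)},\qquad\rho_i(D)=ze^{-2x_i\theta_i(s)}=zv_i\prod_{j\in D}w_{ij}.$$
Applying the generator to $1\{S\subseteq D\}$ and using stationarity gives the exact identity
$$|S|\,m_S=\sum_{i\in S}E\big[1\{S\setminus i\subseteq D\}\,q_i(D)\big].\tag{4}$$
Write $u=|S|$ and $e_S=|m_S-z^uG_S|$, so that $e_\emptyset=0$. Subtracting $z^u$ times (1) from (4),
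$$e_S\le\max_{i\in S}\big[\rho_i(S\setminus i)\,e_{S\setminus i}+d_{S,i}\big],\qquad d_{S,i}=E\big[1\{S\setminus i\subseteq D\}\,|q_i(D)-\rho_i(S\setminus i)|\big].\tag{5}$$

**Part (a).** Every $\rho_i(D)$ lies between $ze^{-2\lambda}$ and $\bar\rho=ze^{2\lambda}$. Induction in (4) gives $m_S\le\bar\rho^{|S|}$ for sets of every size. If $S\setminus i\subseteq D$, the mean value theorem gives
$$|q_i(D)-\rho_i(S\setminus i)|\le\bar\rho^2+4\bar\rho\sum_{k\notin S}|J_{ik}|\,1\{k\in D\}.$$
Hence $d_{S,i}\le5\lambda\bar\rho^{u+1}$, and (5) yields $e_S\le5u\lambda\bar\rho^{u+1}$. By (1), $z^uG_S\ge(ze^{-2\lambda})^u$. Dividing proves (a).

**Part (b).** Put $\bar\rho=ze^{2H+12\lambda}$ and $\nu=n\bar\rho$. The condition $\eta\le1$ implies $\nu\le1/8$.

If $|D|=k$, the vector $(\sum_{j\in D}J_{ij}x_j)_i$ has norm at most $\lambda\sqrt k$. So at most $\lfloor k/9\rfloor$ of its coordinates exceed $3\lambda$ in magnitude, and all other sites have $\rho_i(D)\le\bar\rho$. Thus $\sum_iq_i(D)\le\nu+\lfloor k/9\rfloor$.

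Consequently $|D|$ increases at rate at most $\nu+\lfloor k/9\rfloor$. For $k\ge1$ it decreases at rate at least $k-\nu-k/9\ge3k/4$. Let $P_k=P(|D|=k)$. Balancing the flux between levels $k$ and $k+1$ gives
$$P_{k+1}\le\frac43\cdot\frac{\nu+\lfloor k/9\rfloor}{k+1}\,P_k .$$
The factor is at most $4\nu/3$ for $k\le8$ and at most $1/6$ for all $k$. Therefore $P(|D|\ge k)\le(2\nu)^k$ for $k\le9$.

Now split $d_{S,i}$ into three cases: $D=S\setminus i$; $D$ is strictly larger with $|D|\le8$; and $|D|\ge9$. This gives
$$d_{S,i}\le\bar\rho^2(2\nu)^{u-1}+\bar\rho(2\nu)^u+(2\nu)^9\le3(2\nu)^{u+1}.$$
By (5), $e_S\le3u(2\nu)^{u+1}$. By (1), $z^uG_S\ge(ze^{-2H-8\lambda})^u$. The ratio is at most $144n^4e^{14H+72\lambda}z\le\eta$. ∎

### Proof of Theorem 4.3 and Theorem 4.8

We use four lemmas.

**Lemma A.1.** *We have $G_i=v_i$, and the identities (2) and (3) hold.*

*Proof.* From (1), $G_i=v_i$ and $G_{ij}=v_iv_j(w_{ij}+w_{ji})/2$, which is (2). Put $t_{ij}=x_ix_jT_{ij}=-t_{ji}$. Then $w_{ij}=\Phi_{ij}(1+t_{ij})$, and (1) gives
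$$\frac{3G_{ijk}}{v_iv_jv_k\Phi_{ij}\Phi_{ik}\Phi_{jk}}=(1+t_{ij})(1+t_{ik})+(1+t_{ji})(1+t_{jk})+(1+t_{ki})(1+t_{kj}).$$
The linear terms cancel, leaving (3). ∎

**Lemma A.2.** *Given $M$ with $|M_{jk}-a_ja_k|\le\gamma$ for all $j,k$, one can compute a vector within $3\sqrt\gamma$ of $a$ or of $-a$ in the maximum norm.*

*Proof.* Let $M_{ll}$ be the largest diagonal entry. If $M_{ll}\le2\gamma$, then $\|a\|_\infty\le\sqrt{3\gamma}$, and we output $0$.

Otherwise put $p=\sqrt{M_{ll}}$ and output $(M_{lj}/p)_j$. Replacing $a$ by $-a$ if necessary, assume $a_l\ge0$. Then $|a_l-p|\le\gamma/p$ and $|a_j|\le\sqrt{p^2+\gamma}\le2p$. So
$$|M_{lj}/p-a_j|\le\gamma/p+|a_j|\,|a_l-p|/p\le3\gamma/p\le3\sqrt\gamma.\qquad∎$$

An *$\alpha$-trial* consists of a uniform $x\in\{\pm1\}^n$ and random numbers $\hat G_S$, for $1\le|S|\le3$, such that for each $S$
$$P\big(e^{-\alpha}\le\hat G_S/G_S(x)\le e^\alpha\big)\ge0.999 .$$

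**Lemma A.3.** *Let $\alpha\le\epsilon/100$ and $\kappa=7e^{8\lambda}\sqrt\alpha$. Suppose that $|J_{ij}|\le\lambda$ for all $i,j$, and that*
$$\sum_j\min(J_{ij}^2,4\kappa^2)\le(\epsilon/100)^2\quad\text{for all }i.\tag{6}$$
*Then $O(\log(n/\delta))$ independent, identically distributed $\alpha$-trials give a $3\epsilon$-accurate estimate with probability at least $1-\delta$, using $O(n^3)$ operations per trial.*

*Proof.* Take $3k$ trials, with $k=\lceil C\log(n/\delta)\rceil$. Steps 1 and 2 use the first $k$.

*Step 1: local quantities.* Call a trial *spoiled* for a triple if the estimate for one of its seven nonempty subsets is outside the stated range. This has probability at most $0.007$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every triple satisfies two conditions:

- at most $k/25$ trials are spoiled;
- each of the eight sign patterns of $x$ on the triple occurs in at least $k/10$ trials.

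Spoiled trials are then a minority within each pattern. By Lemma A.1, $\Phi_{ij}$ and $\Psi_{ijk}$ depend on $x$ only through the pattern. Within each pattern, take the median of the plug-in estimates, replacing undefined values by zero. This gives $\log\Phi_{ij}$ within $3\alpha$. Since $|\Psi_{ijk}|\le3$, it gives $\Psi_{ijk}$ within $6(e^{7\alpha}-1)\le50\alpha$.

Write $\Phi_{ij}^\pm$ for the value when $x_ix_j=\pm1$, and index $\Psi_{ijk}$ by $(x_i,x_j,x_k)$. Then
$$U_{ij}=\frac18\log\frac{\Phi_{ij}^+}{\Phi_{ij}^-},\qquad T_{ij}^2=1-\frac1{\Phi_{ij}^+\Phi_{ij}^-},\qquad T_{ij}T_{ik}=\frac{\Psi_{ijk}^{+++}+\Psi_{ijk}^{-++}}2 .$$
We obtain $U$ entrywise within $\alpha$, and each $T_iT_i^T$ entrywise within $50\alpha$.

*Step 2: two candidates per row.* Apply Lemma A.2 to $T_iT_i^T$, clip the result to $[-\tanh4\lambda,\tanh4\lambda]$, and apply $\frac14\operatorname{artanh}$. On this interval that function is $(e^{8\lambda}/4)$-Lipschitz. We get a vector $B$ within $6e^{8\lambda}\sqrt\alpha$ of $A_i$ or of $-A_i$. So one of $\hat U_i\pm B$ is entrywise within $\kappa$ of $J_i$.

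Apply the map $y\mapsto\operatorname{sign}(y)(|y|-\kappa)_+$ to every entry of both vectors. The correct candidate now has error at most $\min(|J_{ij}|,2\kappa)$ in coordinate $j$. By (6), its $\ell_2$ error is at most $\epsilon/100$.

*Step 3: choosing a candidate.* Condition on the candidates, and group the remaining trials into $k$ pairs. In each trial, $y=-\frac{x_i}2\log\hat G_i$ is within $\alpha/2$ of $h_i+J_i\cdot x$ with probability at least $0.999$. The *score* of a candidate $r$ is the fraction of pairs for which
$$|y-y'-r\cdot(x-x')|\ge\epsilon/2 .$$
Let $\hat J_i$ be a candidate of smallest score.

Put $d=J_i-r$. The Rademacher sum $Z=d\cdot(x-x')$ satisfies $EZ^2=2\|d\|_2^2$ and $EZ^4\le3(EZ^2)^2$.

- If $\|d\|_2\le\epsilon/100$, Chebyshev's inequality bounds the expected score by $P(|Z|\ge0.4\epsilon)+0.002<0.01$.
- If $\|d\|_2>\epsilon$, the Paley–Zygmund inequality gives $P(|Z|\ge\epsilon/\sqrt2)\ge3/16$, so the expected score exceeds $0.18$.

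By Hoeffding's inequality over the $2n$ candidates, with probability at least $1-\delta/4$ we have $\|\hat J_i-J_i\|_2\le\epsilon$ for all $i$.

Finally, let $\hat h_i$ be the median of $y-\hat J_i\cdot x$ over these $2k$ trials. For a fixed candidate with $\|d\|_2\le\epsilon$, Chebyshev's inequality shows that each term is within $3\epsilon$ of $h_i$ with probability at least $0.74$. Another application of Hoeffding's inequality over all candidates, with failure probability $\delta/4$, completes the proof. ∎

The last lemma is needed only for bounded shifts. It combines a Kirkwood–Salsburg argument (Ruelle, 1969) with Richardson extrapolation.

**Lemma A.4.** *Under Assumption 4.2, let $z_*=e^{-6\lambda}/3$, $L\ge1$, and $z_l=(1+l/L)z_*/100$ for $0\le l\le L$. There are explicit weights with $\sum_l|\omega_l|\le(4e)^L$ such that, for all $x$ and $1\le|S|\le3$,*
$$\Big|\sum_l\omega_l\,z_l^{-|S|}m_S(z_l)-G_S\Big|\le z_*^{-3}4^{-L}.$$

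*Proof.* Let $\xi_j=1\{j\in D\}$. Expand $q_i$ as a multilinear polynomial in $\xi$:
$$q_i=\sum_{p\ge1}(-1)^{p-1}(zv_i)^p\prod_j\big(1+(w_{ij}^p-1)\xi_j\big).$$
We have $v_i\le e^{2\lambda}$ and $1+|w_{ij}^p-1|\le e^{4p|J_{ij}|}$. So for complex $|z|\le z_*$ the coefficients are analytic in $z$, and their absolute values sum to at most $\sum_{p\ge1}3^{-p}=1/2$.

Equation (4) now reads $m=1_\emptyset+\mathcal K(z)m$, where the vector $m$ is indexed by all subsets. The row of $\mathcal K$ indexed by $\emptyset$ is zero, and the other rows have absolute sum at most $1/2$. Hence $m=(I-\mathcal K)^{-1}1_\emptyset$ extends analytically to the disc, with $|m_S|\le1$.

By Theorem 4.7(a), $g(z)=z^{-|S|}m_S(z)$ has a removable singularity at $0$, with $g(0)=G_S$. The maximum principle gives $|g|\le z_*^{-3}$. By Cauchy's estimates, the Taylor polynomial of degree $L$ approximates $g$ within $z_*^{-3}50^{-L}$ on $|z|\le z_*/50$.

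Let $\omega_l$ be the Lagrange weights for evaluation at $0$ from the nodes $z_l$. They are exact on that polynomial, and
$$\sum_l|\omega_l|\le\sum_l\frac{(2L)^L}{l!\,(L-l)!}=\frac{(4L)^L}{L!}\le(4e)^L.$$
The claim follows because $4e/50<1/4$. ∎

It remains to construct trials. In each case we apply Lemma A.3 and then replace $\epsilon$ by $\epsilon/3$.

*Proof of Theorem 4.3.* The left side of (6) is at most $2\kappa\lambda$, so we may take $\alpha=e^{-C\lambda}\epsilon^4$.

For (a), choose $z$ so that $\eta=\alpha/4$ in Theorem 4.7(a). Then $b=O(\lambda+\log(1/\epsilon))$. Draw $x$ uniformly and take $N$ samples from $\mu_{bx}$. Set $\hat G_S=z^{-|S|}\hat m_S$, where $\hat m_S$ is the empirical frequency of $S\subseteq D$. By Chebyshev's inequality,
$$P\big(|\hat m_S/m_S-1|>\alpha/4\big)\le\frac{16}{Nm_S\alpha^2}.\tag{7}$$
Since $m_S\ge\frac12(ze^{-2\lambda})^3$, taking $N=e^{O(\lambda)}\alpha^{-5}=e^{O(\lambda)}\epsilon^{-20}$ gives an $\alpha$-trial.

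For (b), one trial uses a uniform $x$ and the $L+1$ shifts given by $z_0,\dots,z_L$. Their sizes are at most $3\lambda+\frac12\log300<3\lambda+3$. Set
$$\hat G_S=\sum_l\omega_lz_l^{-|S|}\hat m_S(z_l).$$
Since $G_S\ge e^{-6\lambda}$, an additive error of $\alpha e^{-6\lambda}/2$ suffices. By Lemma A.4, the bias is at most half of this for some $L=O(\lambda+\log(1/\epsilon))$. Given $x$, the standard deviation is at most $(4e)^Lz_0^{-3}N^{-1/2}$. Chebyshev's inequality then gives an $\alpha$-trial with $N=(e^\lambda/\epsilon)^{O(1)}$.

In both cases, computing the frequencies costs $O(n^3)$ operations per sample. ∎

*Proof of Theorem 4.8.* The left side of (6) is at most $4n\kappa^2$, so we may take $\alpha=e^{-C\lambda}\epsilon^2/n$.

Each row satisfies $\|J_i\|_2\le\lambda$. By Hoeffding's inequality, with probability at least $1-1/2000$ a uniform $x$ satisfies
$$\max_i|\theta_i(x)|\le H:=\lambda+\lambda\sqrt{2\log(4000n)}.$$
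Note that $H=O(\lambda^2+\log n)$. Choose $z$ so that $\eta=\alpha/4$ in Theorem 4.7(b). Then $b=O(\lambda^2+\log(n/\epsilon))$, and on the event above $m_S\ge\frac12(ze^{-10H})^3$. By (7), $N=(e^{\lambda^2}n/\epsilon)^{O(1)}$ samples make the sampling failure probability at most $1/2000$. This gives an $\alpha$-trial. ∎

### Proof of Theorem 4.9

**Design.** Split the sites into nonempty sets $V_1,V_2$, and fix $p\in V_1$ and $q\in V_2$. Draw $x$ uniformly, and obtain $x'$ by flipping $x$ on $V_2$. The two shifts are $bx$ and $bx'$. As before, put $t_{ij}=x_ix_jT_{ij}$. Primes denote quantities under the second shift.

**Reconstruction from exact limits.** If $i,j$ lie on opposite sides, the two shifts give both $\Phi_{ij}^+$ and $\Phi_{ij}^-$, and hence $t_{ij}^2$. If $j,k$ both lie opposite $i$, then (3) gives
$$\frac{\Psi_{ijk}+\Psi'_{ijk}}2=t_{ij}t_{ik},\qquad\frac{\Psi_{ijk}-\Psi'_{ijk}}2=t_{jk}(t_{ji}-t_{ki}).\tag{8}$$
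Choose a sign for $t_{pq}$. The first identity gives $t_{pj}$ for all $j\in V_2$ by division, and then $t_{ji}$ for all $i\in V_1$ by another division. The second identity gives the entries within each side. This determines $A$, and (2) then determines $U$.

The other choice of sign produces $J^T$ in place of $J$. To decide between them, compute from $G_p$ and $G_p'$ the number
$$\theta_p(x)-\theta_p(x')=2\sum_{j\in V_2}J_{pj}x_j .$$
The value predicted by $J^T$ differs from this by $4\sum_{j\in V_2}A_{pj}x_j$. Finally, $h_i=\theta_i(x)-J_i\cdot x$.

**Conditioning.** A standard Gaussian $n\times n$ matrix has expected spectral norm at most $2\sqrt n$ (Vershynin, 2018). By Jensen's inequality, the same holds with its diagonal removed. Gaussian concentration then gives $\|J\|\le4\lambda$ with probability at least $1-e^{-n/2}$. We work on this event.

Given $x$, consider the variables

- $A_{ij}$, for $i,j$ on opposite sides;
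- $x_jA_{ji}-x_kA_{ki}$, for distinct $j,k$ opposite $i$;
- $\sum_{j\in V_2}A_{pj}x_j$.

There are at most $n^3$ of them, and each is Gaussian with variance at least $\beta^2/(2n)$. Outside an event of probability $\delta/3$, all have magnitude at least $g_0=\min\{1/2,\ \delta\beta/(5n^{7/2})\}$.

The derivative of $a\mapsto\tanh4a$ is at least $e^{-32\lambda}$ on $|a|\le4\lambda$. So every divisor used above has magnitude at least $g=e^{-32\lambda}g_0$.

**Errors.** Suppose all $G_S$ and $G'_S$ with $|S|\le3$ are known within a factor $e^{\pm\alpha}$. Then the squares $t_{ij}^2$ and the quantities in (8) are known within $O(\alpha)$. Each entry of $t$ is obtained from them by one square root, of a number at least $g^2$, and at most three divisions. For $\alpha$ below a fixed power of $g$, its error is at most $\alpha g^{-C}$, up to the global sign.

After clipping, passing to $A$ and $U$ multiplies the error by $e^{O(\lambda)}$. Forming row norms, fields and the sign test multiplies it by $O(n)$. Hence $\alpha=(g\epsilon/n)^{C}$, for a large enough absolute constant $C$, makes the sign test correct and the output $\epsilon$-accurate.

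**Sampling.** Both $x$ and $x'$ are uniform and independent of $J$. Outside an event of probability $\delta/3$, all their local fields are bounded by
$$H=4\lambda+4\lambda\sqrt{2\log(12n/\delta)}.$$
Choose $z$ so that $\eta=\alpha/4$ in Theorem 4.7(b), applied with $4\lambda$ in place of $\lambda$. By (7) and a union bound over $O(n^3)$ sets, polynomially many samples estimate every $G_S$ and $G'_S$ to the required accuracy, outside an event of probability $\delta/3$. ∎
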